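\documentclass[conference,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\usepackage[linesnumbered,ruled,vlined]{algorithm2e}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\def\E{\mathbb{E}}
\def\Prob{\mathbb{P}}
\def\Indc{\mathbf{1}}
\def\OO{\mathrm{O}}
\def\Reg{\mathcal{R}}
\def\DD{\mathbb{D}}
\allowdisplaybreaks

\title{Optimal Bounded Regret for\\ Cascading Bandits With Feedback}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In the cascade bandit model of edge inference, arm $i$ is triggered with probability $\mu_i$ and, when displayed, errs with probability $p_i$. The Lower Confidence Bound (LCB) policy and Thompson Sampling are known to have bounded regret, but the known bounds grow exponentially with the number of arms $K$. We determine the optimal size of this bounded regret. With $\lambda_k=\log\frac1{1-\mu_k}$, we prove that Thompson Sampling has regret $\OO\big(\sum_{i\ne k}\lambda_k/|p_i-p_k|\big)$ at every horizon, with an absolute constant and no additional terms. A lower bound for all policies then shows that, for every vector $\mu$, the minimax regret over $\Delta$-separated error probabilities is $\Theta\big(\Delta^{-1}\log K\sum_k\lambda_k\big)$ whenever $\Delta\le 1/(10K)$. LCB does not attain this rate. For $\mu_i=1/2$ and equal, small gaps $\Delta$, its regret is $\Theta\big(K(K+\log\frac1\Delta)/\Delta\big)$, whereas that of Thompson Sampling is $\OO(K\log K/\Delta)$.
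\end{abstract}

\begin{IEEEkeywords}
cascade bandits, Thompson Sampling, bounded regret
\end{IEEEkeywords}

\section{Introduction}
An edge server that hosts several small inference models can answer a query by trying them in turn, as in \cite{frugal}. Each model has a scorer that accepts or rejects its answer. The first accepted answer goes to the user, who reports whether it was satisfactory. Scorers make mistakes, so the order of the models matters, and it has to be learned from these reports.

Prakash, Karamchandani and Moharir \cite{source} formulated this task as a variant of cascade bandits \cite{kveton}, close to the two-level feedback model of \cite{cheng}. Each of $K$ model--scorer pairs is an arm. Arm $i$ is triggered with probability $\mu_i$, and its displayed answer is wrong with probability $p_i$. Their main result is that LCB and Thompson Sampling (TS) have regret bounded uniformly in the horizon $T$. The reason is that arm $i$ is sampled at no cost when it is the only triggered arm, which happens with probability $\bar\mu_i=\mu_i\prod_{j\ne i}(1-\mu_j)$. Accordingly, their bounds contain $1/\bar\mu_i$ and $1/\bar\mu_i^2$. If all $\mu_i=1/2$ and consecutive error probabilities differ by $\Delta$, these bounds are at least of order $2^K/\Delta$. Kaluguri and Karamchandani \cite{noisy} have since added shortlists and costs to the model. When every arm is listed they also obtain $\OO(1)$ regret, using the fact that arm $i$ is reached with probability at least $\prod_{j\ne i}(1-\mu_j)$. To our knowledge, the optimal size of the $\OO(1)$ term has not been determined.

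The model can also be viewed as a sleeping bandit whose awake arms are the triggered ones. For arbitrary availability, logarithmic regret is known for confidence bound policies \cite{kleinberg} and for TS \cite{chatterjee}, and worst-case bounds for Gaussian TS are given in \cite{huang}. All these bounds grow with $T$. The closest quantitative work on bounded regret is by Degenne, Garcelon and Perchet \cite{degenne}. They show that in an ordinary bandit with free observations at rate $\epsilon$, the regret depends on $\epsilon$ through $\log(1/\epsilon)$. Their UCB analysis, combined with that of \cite{kleinberg}, gives a bound of order $K(K+\log\frac1\Delta)/\Delta$ in the example above. We record it as a baseline in Theorem~\ref{thm:LCBup}. It is still far from optimal, because it charges each comparison of two arms for the rarity of free samples in the whole cascade.

This paper makes three contributions. Let $\lambda_k=\log\frac1{1-\mu_k}$. First, we show that the unmodified TS policy of \cite{source} has regret at most an absolute constant times $\sum_{i\ne k}\lambda_k/|p_i-p_k|$ on every instance (Theorem~\ref{thm:TS}). In the example this is $\OO(K\log K/\Delta)$. Second, we prove a lower bound for all policies, for every vector $\mu$ and every pattern of gaps in $[1/4,3/4]$ (Theorem~\ref{thm:lower}). It shows that TS is minimax optimal up to an absolute constant, simultaneously in $K$, $\mu$ and $\Delta$ (Theorem~\ref{thm:minimax}). Third, we show that the baseline is tight for LCB in the example (Theorem~\ref{thm:LCBlow}). The two bounded-regret policies of \cite{source} can therefore differ by a factor of order at least $K/\log K$.

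\section{Problem Setup}
There are $K\ge2$ arms, with trigger probabilities $\mu_i\in(0,1)$ and distinct error probabilities $p_i\in[0,1]$. The outputs $X_i(t)\sim\mathrm{Ber}(\mu_i)$ are independent over arms and slots, and $A_t=\{i:X_i(t)=1\}$ is the set of triggered arms. In slot $t$ the learner uses its past observations to choose an ordering $\mathcal L_t$ of $[K]$. The first arm of $\mathcal L_t$ that lies in $A_t$ is displayed; we call this arm $I_t$. The observed reward $Y_t$ is $0$ (an error) with probability $p_{I_t}$ and $1$ otherwise, independently of the past and of $A_t$ given $I_t$. If $A_t=\varnothing$, then $I_t=\infty$ and $Y_t=0$.

An ordering $\mathcal L=(l_1,\dots,l_K)$ has expected reward
\[
\rho(\mathcal L)=\sum_{i=1}^K(1-p_{l_i})\mu_{l_i}\prod_{j<i}(1-\mu_{l_j}),
\]
and a policy $\pi$ has regret
\[
\Reg^\pi(T)=\sum_{t=1}^T\E\big[\max_{\mathcal L}\rho(\mathcal L)-\rho(\mathcal L_t)\big],\qquad \Reg^\pi(\infty)=\sup_T\Reg^\pi(T).
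\]
We add a subscript $p$ when the error probabilities vary. The arms are not assumed to be sorted unless we say so. All logarithms are natural, and we write
\[
\Delta_{i,k}=|p_i-p_k|,\qquad \lambda_k=\log\frac1{1-\mu_k},\qquad \Lambda=\sum_{k=1}^K\lambda_k,\qquad
H=H(\mu,p)=\sum_{i=1}^K\sum_{k\ne i}\frac{\lambda_k}{\Delta_{i,k}}.
\]
Note that $\mu_k\le\lambda_k$, and that $e^{-\Lambda}$ is the probability that a query goes unserved.

Let $S_i(t)$ be the number of displays of arm $i$ before slot $t$. As usual, we realise the feedback by giving each arm $i$ an independent \emph{tape} of i.i.d.\ $\mathrm{Ber}(p_i)$ error indicators, one of which is read at each display. The sum of the first $n$ entries is $s_{i,n}$.

\section{Results}
We first rewrite the regret against the optimal static policy. We then treat LCB and TS in turn, and finish with the lower bound for arbitrary policies.

\subsection{Static Optimal Policy}
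Let $J_t$ be the arm of $A_t$ with the smallest error probability, and let $D_t=p_{I_t}-p_{J_t}\in[0,1]$. If $A_t=\varnothing$, put $J_t=\infty$ and $D_t=0$. Whether a query is served does not depend on the ordering, and the ordering by increasing $p_i$ always displays $J_t$. This ordering is therefore optimal, as shown in \cite[Theorem 1]{source}, and every policy satisfies
\begin{equation}\label{eq:regret}
\Reg^\pi(T)=\E\sum_{t=1}^TD_t .
\end{equation}

\subsection{LCB}
Algorithm~\ref{alg:LCB} is the LCB policy of \cite{source}. Its initial sampling is implemented by placing unsampled arms first. Ties are broken arbitrarily.

\begin{algorithm}[h]
\For{$t=1,2,\dots$}{
$\mathrm{LCB}_i(t)=s_{i,S_i(t)}/S_i(t)-\sqrt{2\log t/S_i(t)}$ for each $i$, with value $-\infty$ if $S_i(t)=0$\\
Sort the arms by increasing $\mathrm{LCB}_i(t)$; observe $I_t$ and $Y_t$
}
\caption{LCB}\label{alg:LCB}
\end{algorithm}

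\begin{theorem}\label{thm:LCBup}
Let $p_1<\dots<p_K$, $\Delta_i=p_i-p_{i-1}$ and $\bar\mu_i=\mu_i\prod_{j\ne i}(1-\mu_j)$. Then
\[
\Reg^{LCB}(\infty)\le 3K+\sum_{i=2}^K\frac{32}{\Delta_i}\log\frac{33}{\bar\mu_i\Delta_i^2}.
\]
\end{theorem}

\begin{theorem}\label{thm:LCBlow}
There are absolute constants $c,\Delta_0>0$ such that, if $\mu_i=1/2$ and $p_i=p_1+(i-1)\Delta$ for all $i$, with $0<\Delta\le\Delta_0$, then
\[
\Reg^{LCB}(\infty)\ge c\,\frac{K\big(K+\log(1/\Delta)\big)}{\Delta}.
\]
\end{theorem}

Both proofs are in the Appendix. Theorem~\ref{thm:LCBup} combines arguments from \cite{source,kleinberg,degenne}. Theorem~\ref{thm:LCBlow} shows that on these instances no better analysis of LCB is possible. Arms $i-1$ and $i$ compete in only a $2^{-i}$ fraction of the slots. By the time they are being compared, $\log t$ is at least of order $i$, and the confidence intervals are too wide.

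\subsection{Thompson Sampling}
Algorithm~\ref{alg:TS} is the TS policy of \cite{source}. It uses no knowledge of $\mu$, $p$ or $T$.

\begin{algorithm}[h]
\For{$t=1,2,\dots$}{
Independently for each $i$, draw $\theta_i(t)\sim\mathrm{Beta}(1+s_{i,n},\,1+n-s_{i,n})$, where $n=S_i(t)$\\
Sort the arms by increasing $\theta_i(t)$; observe $I_t$ and $Y_t$
}
\caption{Thompson Sampling}\label{alg:TS}
\end{algorithm}

\begin{theorem}\label{thm:TS}
For every instance and every horizon $T$,
\[
\Reg^{TS}(T)\le 8480\sum_{i=1}^K\sum_{k\ne i}\frac{\lambda_k}{|p_i-p_k|}.
\]
\end{theorem}

\begin{proof}
Let $u_{k,n}=(s_{k,n}+1)/(n+1)$ and $u_k(t)=u_{k,S_k(t)}$. This is an upper bound on the posterior median of arm $k$. In a slot with $D_t>0$, let $y_t=(p_{I_t}+p_{J_t})/2$. By \eqref{eq:regret}, $\Reg^{TS}(T)=\Reg_1+\Reg_2+\Reg_3$, where
\begin{equation}\label{eq:decomp}
\begin{aligned}
\Reg_1&=\E\sum_t D_t\,\Indc\{\theta_{I_t}(t)\le y_t\},\\
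\Reg_2&=\E\sum_t D_t\,\Indc\{\theta_{I_t}(t)> y_t,\ u_{J_t}(t)\le y_t\},\\
\Reg_3&=\E\sum_t D_t\,\Indc\{\theta_{I_t}(t)> y_t,\ u_{J_t}(t)> y_t\},
\end{aligned}
\end{equation}
and the sums run over the slots $t\le T$ with $D_t>0$. Lemmas~\ref{lem:term1}, \ref{lem:term2} and \ref{lem:term3} give
\[
\Reg^{TS}(T)\le\tfrac12\Reg^{TS}(T)+4240H.
\]
Since $\Reg^{TS}(T)\le T$ is finite, the claim follows.
\end{proof}

\begin{lemma}\label{lem:term1}
In \eqref{eq:decomp}, $\Reg_1\le 384H+\frac12\Reg^{TS}(T)$.
\end{lemma}

\begin{lemma}\label{lem:term2}
In \eqref{eq:decomp}, $\Reg_2\le 16H$.
\end{lemma}

\begin{lemma}\label{lem:term3}
In \eqref{eq:decomp}, $\Reg_3\le 3840H$.
\end{lemma}

The three lemmas are proved in the Appendix. The exponential factor of \cite{source} is removed by comparing two events: arm $i$ competes with an arm of nearby error probability, and arm $i$ is the best triggered arm by a clear margin. The ratio of their probabilities involves only the arms near $i$. On the second event, either $i$ is sampled or the policy makes a larger mistake, and the larger mistakes can be absorbed into the regret itself.

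Lemma~\ref{lem:term2} uses the posterior odds argument of Agrawal and Goyal \cite{agrawal}. Lemma~\ref{lem:term3} handles a good arm whose posterior is too pessimistic. It combines a sharpened form of the odds argument with a bound on how long worse arms can keep that arm from being sampled.

\subsection{Lower Bound}
A fixed ordering has zero regret on every instance that it sorts correctly, so a lower bound for all policies must involve a family of instances. Fix any $1/4\le q_1<\dots<q_K\le3/4$, and put
\[
\Gamma(q)=\sum_{k<i}\frac1{q_i-q_k}.
\]
Divide each interval $[q_{i-1},q_i]$ into five equal pieces. This gives a grid $x=(x_0<\dots<x_{M-1})$ of $M=5K-4$ points. Let $\mathcal P(q)$ be the set of vectors $p$ whose $K$ coordinates are distinct grid points, in any order, and let $\bar\Reg^\pi$ be the average of $\Reg_p^\pi(\infty)$ over $\mathcal P(q)$.

\begin{theorem}\label{thm:lower}
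There are absolute constants $c,C>0$ such that, for every $K\ge2$, $\mu\in(0,1)^K$ and $q$ as above,
\[
c\,\frac{\Lambda}{K}\,\Gamma(q)\le\inf_\pi\bar\Reg^\pi\le\bar\Reg^{TS}\le C\,\frac{\Lambda}{K}\,\Gamma(q).
\]
The infimum includes policies that know $\mu$ and $q$. If the $\mu_i$ are all equal, then also
\[
\inf_\pi\max_{p\in\mathcal P(q)}\Reg_p^\pi(\infty)=\Theta\big(H(\mu,q)\big)
\]
with absolute constants, and TS attains this order.
\end{theorem}

\begin{proof}
A \emph{block} is an interval $B=[x_o,x_{o+5m})$, where $m=m_B\in\{1,5,25,\dots\}$, the index $o$ is a multiple of $5m$, and $o+5m\le M-1$. Its five \emph{parts} are $[x_{o+hm},x_{o+(h+1)m})$ for $h=0,\dots,4$. Let $|B|$ be its length and $r_B=|B|/50$. Call $B$ \emph{regular} if its second and fourth parts both have length at least $r_B$. Define
\[
Z_i(r)=\sum_{t\ge1}\Indc\{i\in\{I_t,J_t\},\ D_t\ge r\}.
\]
Each slot is counted for at most two arms. Hence \eqref{eq:regret} and Lemma~\ref{lem:blocks}(ii) give, for every $p\in\mathcal P(q)$,
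\begin{equation}\label{eq:charge}
100\,\Reg_p^\pi(\infty)\ge\sum_{B\text{ regular}}r_B\sum_{i:\,p_i\in B}\E_pZ_i(r_B).
\end{equation}

Fix a regular block $B$, an arm $i$ and $0\le h<m$. Put
\[
a=x_{o+h},\qquad a'=x_{o+2m},\qquad b'=x_{o+3m},\qquad b=x_{o+4m+h}.
\]
Regularity gives $a'-a\ge r_B$ and $b-b'\ge r_B$. Each assignment $p_{-i}$ of the other arms to distinct grid points outside $\{a,b\}$ yields two instances, one with $p_i=a$ and one with $p_i=b$. As $h$ and $p_{-i}$ vary, these instances are all distinct and all have $p_i\in B$. By Lemma~\ref{lem:twopoint}, the two values of $\E_pZ_i(r_B)$ add up to at least
\[
\frac{3}{32|B|^2}\sum_{k\ne i}\lambda_k\Indc\{p_k\in[a',b']\}.
\]
The interval $[a',b']$ contains at least $m$ grid points. A given arm $k\ne i$ is at a given one of them in $(M-3)!/(M-K-1)!$ assignments. Dividing this count by $|\mathcal P(q)|=M!/(M-K)!$ gives
\[
\frac{M-K}{M(M-1)(M-2)}\ge\frac{4}{125(K-1)^2}.
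\]
Now average \eqref{eq:charge} over $\mathcal P(q)$. There are $m$ values of $h$, and $\sum_i\sum_{k\ne i}\lambda_k=(K-1)\Lambda$, so
\[
100\,\bar\Reg^\pi\ge\frac1{50}\cdot\frac3{32}\cdot\frac{4\Lambda}{125(K-1)}\sum_{B\text{ regular}}\frac{m_B^2}{|B|}.
\]
Lemma~\ref{lem:blocks}(i) completes the lower bound.

By Lemma~\ref{lem:blocks}(iii) and $M\ge3K$, the average of $H(\mu,p)$ over $\mathcal P(q)$ is
\[
(K-1)\Lambda\,\frac{2\Gamma(x)}{M(M-1)}\le 30\,\frac{\Lambda}{K}\,\Gamma(q).
\]
Theorem~\ref{thm:TS} then gives the upper bound. If all $\lambda_k$ equal $\lambda$, then $H(\mu,q)=2\lambda\Gamma(q)$, and every $p\in\mathcal P(q)$ has $H(\mu,p)\le2\lambda\Gamma(x)\le225H(\mu,q)$. This proves the last claim.
\end{proof}

\begin{lemma}\label{lem:twopoint}
Let $1/4\le a<a'\le b'<b\le3/4$ and $0<r\le\min\{a'-a,\,b-b'\}$. Fix an arm $i$ and distinct error probabilities $p_k\notin\{a,b\}$ for $k\ne i$. Let $\E_a$ and $\E_b$ refer to $p_i=a$ and $p_i=b$. Every policy satisfies
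\[
\E_aZ_i(r)+\E_bZ_i(r)\ge\frac{3L}{32(b-a)^2},\qquad\text{where } L=\sum_{k\ne i:\ p_k\in[a',b']}\lambda_k .
\]
\end{lemma}

\begin{lemma}\label{lem:blocks}
The grid and its blocks have the following properties.
\begin{itemize}
\item[(i)] $\Gamma(q)\le162\sum_{B\text{ regular}}m_B^2/|B|$.
\item[(ii)] For any point $y$ and any $D\ge0$, the sum of $r_B$ over regular blocks with $y\in B$ and $r_B\le D$ is at most $50D$.
\item[(iii)] $\Gamma(x):=\sum_{j<l}1/(x_l-x_j)\le225\,\Gamma(q)$.
\end{itemize}
\end{lemma}

These two lemmas are proved in the Appendix. Taking an equally spaced grid gives the minimax regret.

\begin{theorem}\label{thm:minimax}
Let $\mathcal P_\Delta=\{p\in[0,1]^K:|p_i-p_k|\ge\Delta\text{ for all }i\ne k\}$. There are absolute constants $c,C>0$ such that, for all $K\ge2$, $\mu\in(0,1)^K$ and $0<\Delta\le1/(10K)$,
\[
c\,\frac{\Lambda\log K}{\Delta}\le\inf_\pi\sup_{p\in\mathcal P_\Delta}\Reg_p^\pi(\infty)\le\sup_{p\in\mathcal P_\Delta}\Reg_p^{TS}(\infty)\le C\,\frac{\Lambda\log K}{\Delta}.
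\]
\end{theorem}

\begin{proof}
For $p\in\mathcal P_\Delta$ and each $k$ we have $\sum_{i\ne k}1/\Delta_{i,k}\le2(1+\log K)/\Delta$. The upper bound thus follows from Theorem~\ref{thm:TS}; it needs no restriction on $\Delta$. For the lower bound take $q_i=1/4+5(i-1)\Delta$. Then $\mathcal P(q)\subseteq\mathcal P_\Delta$ and
\[
\Gamma(q)=\frac1{5\Delta}\sum_{j=1}^{K-1}\frac{K-j}{j}=\frac{K}{5\Delta}\sum_{j=2}^K\frac1j\ge\frac{K\log K}{10\Delta},
\]
so Theorem~\ref{thm:lower} applies.
\end{proof}

\begin{remark}
Knowing the horizon does not help as $T\to\infty$. Randomised policies form a compact product of simplices, one for each finite history. The regret at horizon $T$, averaged over $\mathcal P(q)$, is continuous on this space and nondecreasing in $T$. Its minimum over policies therefore converges to $\inf_\pi\bar\Reg^\pi$.
\end{remark}

\begin{remark}
The numerical constants have not been optimised. For unequal $\mu_i$, our lower bounds concern the average and the worst case over assignments of error probabilities to arms. We do not claim a local lower bound of order $H(\mu,p)$ at each individual assignment.
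\end{remark}

\section{Appendix}
We use the following standard maximal form of Hoeffding's inequality. For $x>0$, $y\ge0$ and $n_0\ge0$,
\begin{equation}\label{eq:maximal}
\Prob\big(\exists\, n\ge n_0:\ s_{i,n}\ge n(p_i+x)-y\big)\le e^{4xy-2n_0x^2},
\end{equation}
and the same bound holds for lower deviations. It is Ville's inequality applied to the nonnegative supermartingale $\exp\big(4x(s_{i,n}-np_i)-2nx^2\big)$.

\begin{proof}[Proof of Theorem \ref{thm:LCBup}]
Let $\mathcal E_t$ be the event that $|s_{j,n}/n-p_j|\le\sqrt{2\log t/n}$ for all $j$ and $1\le n<t$. By Hoeffding's inequality, $\sum_t\Prob(\mathcal E_t^c)\le\sum_{t\ge2}2Kt^{-3}\le K$. The first displays of the arms cost at most $K$ in total. In any remaining slot with $I_t=i$ and $D_t>0$, we have $\mathrm{LCB}_i(t)\le\mathrm{LCB}_{J_t}(t)\le p_{J_t}$, and so
\[
\Delta_i\le D_t\le\sqrt{8\log t/S_i(t)}.
\]
Put $T_i=\lceil(32/(\bar\mu_i\Delta_i^2))^2\rceil\le(33/(\bar\mu_i\Delta_i^2))^2$. Such slots with $t\le T_i$ cost at most
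\[
\sum_{1\le n\le8\log T_i/\Delta_i^2}\sqrt{\frac{8\log T_i}{n}}\le\frac{16\log T_i}{\Delta_i}.
\]
Such a slot with $t>T_i$ requires $S_i(t)\le8\sqrt t/\Delta_i^2\le\bar\mu_i(t-1)/2$. However, $S_i(t)$ is at least the number of earlier slots in which only $i$ was triggered, and that number is $\mathrm{Bin}(t-1,\bar\mu_i)$. By the Chernoff bound, the expected cost of these slots is at most
\[
\sum_{t>T_i}e^{-\bar\mu_i(t-1)/8}\le(9/\bar\mu_i)e^{-128/\bar\mu_i}\le1.
\]
Summing over $i\ge2$ proves the theorem.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:LCBlow}]
Fix $2\le i\le K$, and put
\[
\gamma=i+\log(1/\Delta),\qquad n=n_i=\lfloor\gamma/(3600\Delta^2)\rfloor,\qquad \tau=2^in.
\]
Choose $\Delta_0$ so small that $\gamma>120^2$ and $n\ge\max\{100,1/\Delta\}$ for every $i$. Let $\mathcal G$ be the event that the following all hold.
\begin{itemize}
\item $J_t=i$ in at least $8n$ of the first $9\tau$ slots, and in at most $11n$ of the first $10\tau$ slots.
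\item $J_t=i-1$ in at least $17n$ of the first $9\tau$ slots.
\item At least $n/2$ slots in $(9\tau,10\tau]$ have $J_t=i-1$ and $i\in A_t$.
\item $|s_{j,m}/m-p_j|\le1/\sqrt n$ for $j\in\{i-1,i\}$ and all $m\ge7n$.
\end{itemize}
The four counts are binomial with means $9n$, $10n$, $18n$ and $n$. Chebyshev's inequality and \eqref{eq:maximal} give $\Prob(\mathcal G^c)\le41/n+4e^{-14}\le1/2$.

Let $V_i$ count the slots with $I_t\ne J_t$ and $\{I_t,J_t\}\cap\{i-1,i\}\ne\varnothing$. Suppose that $\mathcal G$ holds and $V_i<n/2$. Then some $t\in(9\tau,10\tau]$ has $I_t=i-1$ and $i\in A_t$. In that slot, $7n\le S_i(t)\le12n$, $S_{i-1}(t)\ge16n$ and $\log t\ge\gamma/2$. Hence
\begin{align*}
\sqrt n\,\big(\mathrm{LCB}_{i-1}(t)-\mathrm{LCB}_i(t)\big)
&\ge\sqrt{2\log t}\Big(\frac1{\sqrt{12}}-\frac14\Big)-\Delta\sqrt n-2\\
&\ge\frac{\sqrt\gamma}{30}-\frac{\sqrt\gamma}{60}-2>0.
\end{align*}
The triggered arm $i$ then precedes arm $i-1$, which contradicts $I_t=i-1$. Thus $\E V_i\ge n_i/4$. A slot with $I_t\ne J_t$ costs at least $\Delta$ and is counted in at most four of the $V_i$. It follows that $\Reg^{LCB}(\infty)\ge\frac{\Delta}{16}\sum_{i=2}^Kn_i$, which gives the claim.
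\end{proof}

For the analysis of TS, let $F_{i,n}$ and $f_{i,n}$ be the distribution function and the density of $\mathrm{Beta}(1+s_{i,n},1+n-s_{i,n})$, and let $\bar F_{i,n}=1-F_{i,n}$. The density is taken to be continuous on $[0,1]$.

\begin{lemma}\label{lem:beta}
For every arm $i$, $n\ge0$ and $x>0$, the following hold.
\begin{itemize}
\item[(i)] $\E F_{i,n}(p_i-x)\le e^{-nx^2}$ and $\E\bar F_{i,n}(p_i+x)\le e^{-nx^2}$.
\item[(ii)] $F_{i,n}(u_{i,n})\ge1/2$.
\item[(iii)] $f_{i,n}(p_i)>0$ almost surely, and $\E\big[\Indc\{s_{i,n}\in\Sigma\}/f_{i,n}(p_i)\big]\le|\Sigma|/(n+1)$ for every $\Sigma\subseteq\{0,\dots,n\}$.
\item[(iv)] $x\,f_{i,n}(p_i)\,\bar F_{i,n}(p_i+x)\le F_{i,n}(p_i+x)$.
\end{itemize}
\end{lemma}

\begin{proof}
Drop the indices. Given $s$, the Beta--binomial identity states that $F(y)=\Prob(\mathrm{Bin}(n+1,y)\ge s+1)$ for $y\in[0,1]$.

(i) The identity gives $F(y)\le\Prob(\mathrm{Bin}(n,y)\ge s)$ and $\bar F(y)\le\Prob(\mathrm{Bin}(n,y)\le s)$. Average over $s\sim\mathrm{Bin}(n,p)$ and apply Hoeffding's inequality to the $2n$ independent Bernoulli variables involved. The cases $p-x<0$ and $p+x>1$ are trivial.

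(ii) The law $\mathrm{Bin}(n+1,u)$ has the integer mean $s+1$, and an integer mean of a binomial law is a median \cite{kaas}.

(iii) The density at $p$ equals $(n+1)\binom ns p^s(1-p)^{n-s}$, which is $n+1$ times the probability of the value $s$.

(iv) We may assume $p+x<1$. The density is log-concave, so the hazard rate $f/\bar F$ is nondecreasing \cite{bagnoli}. For $y\in[p,p+x]$ this gives $f(y)\ge f(p)\bar F(y)/\bar F(p)\ge f(p)\bar F(p+x)$. Integrate over $y$.
\end{proof}

We group mistakes by their size, using the scales $\DD=\{1,\frac12,\frac14,\dots\}$ and the local weights
\[
\Lambda_i(x)=\sum_{k\ne i:\ \Delta_{i,k}\le x}\lambda_k .
\]

\begin{lemma}\label{lem:sums}
The following deterministic bounds hold.
\begin{itemize}
\item[(i)] For $a\ge0$ and $0<x\le1$, $\sum_{n\ge0}\min\{1,e^{a-nx^2}\}\le(a+2)/x^2$.
\item[(ii)] For $b>0$, $\sum_i\sum_{r\in\DD}\Lambda_i(br)/r\le2bH$.
\item[(iii)] For real $y$ and $r>0$,
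\[
\sum_{j:\ p_j>y+2r}\frac{\mu_j}{(1+\Lambda_j(r))(p_j-y)^2}\le\frac1{r^2},
\]
and the same holds for the sum over $p_j<y-2r$.
\end{itemize}
\end{lemma}

\begin{proof}
(i) The sum is at most $1+\int_0^\infty\min\{1,e^{a-vx^2}\}\,dv=1+(a+1)/x^2$.

(ii) The coefficient of $\lambda_k$ for a pair $i\ne k$ is $\sum_{r\in\DD,\,r\ge\Delta_{i,k}/b}1/r\le2b/\Delta_{i,k}$.

(iii) For $m\ge2$, consider the arms with $p_j\in(y+mr,\,y+(m+1)r]$. For each of them, $1+\Lambda_j(r)$ is at least the sum of the trigger probabilities in this group. The group therefore contributes at most $1/(mr)^2$, and $\sum_{m\ge2}m^{-2}\le1$. The other side is symmetric.
\end{proof}

Let $\Prob_t$ and $\E_t$ condition on all the tapes and on the outputs and Thompson samples of the slots before $t$. Under $\Prob_t$, the variables $X_j(t)$ and $\theta_j(t)$, $j\in[K]$, are independent, and $\theta_j(t)$ has distribution function $F_j:=F_{j,S_j(t)}$ and density $f_j$. Ties have probability zero. Within a slot we omit $t$ from the notation. Let $w_i=w_i(t)=\Prob_t(I=i)$. For $x>0$ define the events
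\begin{align*}
U_i(x)&=\{i\in A,\text{ and }p_j>p_i+x\text{ for all }j\in A\setminus\{i\}\},\\
C_i(x)&=\big\{i\in A,\text{ and }\min\nolimits_{j\in A\setminus\{i\}}p_j\in[p_i-x,\,p_i+x]\big\},
\end{align*}
where the minimum of an empty set is $+\infty$.

\begin{lemma}\label{lem:slot}
Algorithm~\ref{alg:TS} has the following properties.
\begin{itemize}
\item[(i)] If $g_0,g_1,\dots$ are nonnegative functions of the tapes, then $\E\sum_tw_i(t)\,g_{S_i(t)}\le\sum_{n\ge0}\E g_n$.
\item[(ii)] $\Prob_t(I=i,\ k\in A)\le\mu_kw_i$ for $k\ne i$.
\item[(iii)] $\Prob_t(C_i(x))=(e^{\Lambda_i(x)}-1)\,\Prob_t(U_i(x))$.
\end{itemize}
\end{lemma}

\begin{proof}
(i) The left side equals $\E\sum_t\Indc\{I_t=i\}g_{S_i(t)}$, and $S_i(t)$ takes a different value at each display of $i$.

(ii) Changing $X_k$ from $1$ to $0$ preserves the event $\{I=i\}$. Hence $\Prob_t(I=i\mid X_k=1)\le w_i$.

(iii) We have $\Prob_t(U_i(x))=\mu_i\prod_{j\ne i:\,p_j\le p_i+x}(1-\mu_j)$. The disjoint union of $U_i(x)$ and $C_i(x)$ has probability $\mu_i\prod_{j:\,p_j<p_i-x}(1-\mu_j)$, which is larger by the factor $e^{\Lambda_i(x)}$.
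\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:term1}]
For $r\in\DD$ let
\[
O_{i,r}=\{I=i,\ r/2<D\le r,\ \theta_i\le p_i-r/4\}.
\]
Then $\Reg_1\le\E\sum_{t\le T}\sum_{i,r}r\,\Prob_t(O_{i,r})$. Fix $i$ and $r$, and put $L=\Lambda_i(4r)$ and $\phi=F_i(p_i-r/4)$. We bound $\Prob_t(O_{i,r})$ in two ways.

On $O_{i,r}$, some arm $k\ne i$ with $\Delta_{i,k}\le r$ is triggered. Lemma~\ref{lem:slot}(ii) gives
\begin{equation}\label{eq:Oa}
\Prob_t(O_{i,r})\le\min\{1,L\}\,w_i .
\end{equation}
Next, $O_{i,r}\subseteq C_i(4r)\cap\{\theta_i\le p_i-r/4\}$, and these two events are independent. On $U_i(4r)$, either $I=i$, or else $J=i$ and $D>4r$. By Lemma~\ref{lem:slot}(iii) and $e^L-1\le\min\{1,L\}e^L$,
\begin{equation}\label{eq:Ob}
\Prob_t(O_{i,r})\le\min\{1,L\}\,\phi e^L\big(w_i+\Prob_t(J=i,\ D>4r)\big).
\end{equation}
Use \eqref{eq:Oa} if $\phi e^L>1$ and \eqref{eq:Ob} otherwise. In both cases,
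\begin{equation}\label{eq:Oc}
\Prob_t(O_{i,r})\le\min\{1,L\}\min\{1,\phi e^L\}\,w_i+\Prob_t(J=i,\ D>4r).
\end{equation}

Since $\sum_{r\in\DD}r\Indc\{D>4r\}\le D/2$, the last term of \eqref{eq:Oc} contributes at most $\frac12\Reg^{TS}(T)$ in total. By Lemmas~\ref{lem:slot}(i), \ref{lem:beta}(i) and \ref{lem:sums}(i), the first term contributes, for each $i$ and $r$, at most
\[
r\min\{1,L\}\sum_{n\ge0}\min\{1,e^{L-nr^2/16}\}\le\frac{16\min\{1,L\}(L+2)}{r}\le\frac{48L}{r}.
\]
By Lemma~\ref{lem:sums}(ii), these bounds add up to at most $384H$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:term2}]
Fix $i$ and $k$ with $d=p_i-p_k>0$, and let $y=p_k+d/2$. Consider a slot with $u_k\le y$, so that $F_k(y)\ge1/2$ by Lemma~\ref{lem:beta}(ii). The event
\[
G=\{i,k\in A,\text{ and }\theta_j>y\text{ for all }j\in A\setminus\{k\}\}
\]
is independent of $\theta_k$. If $G$ holds and $\theta_k\le y$, then $I=k$ and $i\in A$. Lemma~\ref{lem:slot}(ii) therefore gives $\Prob_t(G)\le2\mu_iw_k$, and so
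\[
\Prob_t(I=i,\ J=k,\ \theta_i>y)\le\Prob_t(G)\bar F_k(y)\le2\mu_iw_k\bar F_k(y).
\]
By Lemmas~\ref{lem:slot}(i), \ref{lem:beta}(i) and \ref{lem:sums}(i), this pair contributes at most $2\mu_id\sum_{n\ge0}e^{-nd^2/4}\le16\lambda_i/d$ to $\Reg_2$. Sum over the pairs.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:term3}]
Let
\[
\ell_k(t)=\E_t\big[D\,\Indc\{J=k,\ \theta_I>p_k+D/2,\ u_k>p_k+D/2\}\big],
\]
so that $\Reg_3=\sum_k\E\sum_{t\le T}\ell_k(t)$. Say that arm $k$ has \emph{level} $r\in\DD$ at count $n$ if $u_{k,n}-p_k\in(r/2,r]$. This depends only on the tape of $k$. If $\ell_k(t)>0$, then $k$ has exactly one level at count $S_k(t)$.

In Steps 1--3 we fix $k$ and $r$, and consider only slots in which $k$ has level $r$. Put
\[
L=\Lambda_k(2r),\qquad n_0=\begin{cases}\lceil4L/r^2\rceil&\text{if }L>1,\\ 0&\text{if }L\le1.\end{cases}
\]

\textbf{Step 1: slots with $S_k(t)<n_0$.} These exist only if $L>1$. Condition further on $A$ and on $(\theta_j)_{j\ne k}$. There is no contribution to $\ell_k$ unless $J=k$ and $|A|\ge2$. In that case, let $i$ be the arm of $A\setminus\{k\}$ with the smallest Thompson sample, and let $x=\theta_i-p_k$. A contribution requires $x>\Delta_{i,k}/2$ and $\theta_k>p_k+x$, and its size is $\Delta_{i,k}<2x$. By Lemma~\ref{lem:beta}(iv), its conditional mean is at most
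\[
2x\bar F_k(p_k+x)\le\frac{2F_k(p_k+x)}{f_k(p_k)}.
\]
Here $F_k(p_k+x)$ is the conditional probability that $I=k$. Averaging gives $\ell_k\le2w_k/f_k(p_k)$.

At count $n$, at most $(n+1)r/2+1$ values of $s_{k,n}$ give level $r$. By Lemmas~\ref{lem:slot}(i) and \ref{lem:beta}(iii), the slots of this step contribute at most
\begin{equation}\label{eq:early}
\sum_{n<n_0}\Big(r+\frac2{n+1}\Big)\le n_0r+4\sqrt{n_0}\le\frac{14L}{r},
\end{equation}
where we used $n_0\le5L/r^2$ and $L>1$.

\textbf{Step 2: a bound for one slot.} At level $r$, every mistake counted in $\ell_k$ has $0<D<2r$, and so it occurs on $C_k(2r)$. By Lemma~\ref{lem:slot}(iii),
\begin{equation}\label{eq:ellU}
\ell_k\le2r(e^L-1)\,\Prob_t(U_k(2r)).
\end{equation}
On $U_k(2r)$, only the arms of $W=\{i:p_i>p_k+2r\}$ can be displayed in place of $k$. For $i\in W$ put
\[
\epsilon_i=\frac{r^2}{2\Delta_{i,k}^2(1+\Lambda_i(r))},\qquad W_t=\{i\in W:F_i(p_k+r)>\epsilon_i\}.
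\]
Lemma~\ref{lem:sums}(iii) gives $\sum_{i\in W}\mu_i\epsilon_i\le1/2$. Consider the three events
\[
U_k(2r),\qquad\{\theta_k\le p_k+r\},\qquad\{\text{no }i\in W\setminus W_t\text{ has }X_i=1\text{ and }\theta_i\le p_k+r\}.
\]
They depend on disjoint sets of variables, so they are independent under $\Prob_t$. The second has probability at least $1/2$ by Lemma~\ref{lem:beta}(ii), and so does the third by a union bound. When all three hold, $k\in A$ and $I\in\{k\}\cup W_t$. Lemma~\ref{lem:slot}(ii) then gives $\Prob_t(U_k(2r))/4\le w_k+\mu_k\sum_{i\in W_t}w_i$. With \eqref{eq:ellU}, we obtain
\begin{equation}\label{eq:block}
\ell_k\le8r(e^L-1)\Big(w_k+\mu_k\sum_{i\in W_t}w_i\Big).
\end{equation}

\textbf{Step 3: slots with $S_k(t)\ge n_0$.} Level $r$ at count $n$ implies $s_{k,n}\ge n(p_k+r/2)-1$. By \eqref{eq:maximal}, the probability of level $r$ at some count $n\ge m$ is at most $\min\{1,e^{2-mr^2/2}\}$. Let $\mathcal B$ be this event for $m=n_0$. Treating $L\le1$ and $L>1$ separately and using Lemma~\ref{lem:sums}(i), we get in both cases
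\[
\Prob(\mathcal B)\le e^{2-2L},\qquad\sum_{n\ge n_0}\Prob(k\text{ has level }r\text{ at count }n)\le\frac{8e^{2-2L}}{r^2}.
\]
By Lemma~\ref{lem:slot}(i), the term $w_k$ in \eqref{eq:block} contributes at most
\begin{equation}\label{eq:own}
\frac{64e^2(e^L-1)e^{-2L}}{r}\le\frac{473L}{r}.
\end{equation}

For the term $w_i$ with $i\in W$, note that slots of this step occur only on $\mathcal B$. Apply Lemma~\ref{lem:slot}(i) to arm $i$ with
\[
g_n=\Indc_{\mathcal B}\,\Indc\{F_{i,n}(p_k+r)>\epsilon_i\}.
\]
The two indicators depend on different tapes and are therefore independent. Since $p_k+r\le p_i-\Delta_{i,k}/2$, Markov's inequality and Lemmas~\ref{lem:beta}(i) and \ref{lem:sums}(i) give
\[
\sum_{n\ge0}\E g_n\le e^{2-2L}\sum_{n\ge0}\min\{1,\epsilon_i^{-1}e^{-n\Delta_{i,k}^2/4}\}\le e^{2-2L}\,\frac{4\big(2+\log(1/\epsilon_i)\big)}{\Delta_{i,k}^2}.
\]
Also $\log(1/\epsilon_i)\le1+2\log(\Delta_{i,k}/r)+\Lambda_i(r)$. Hence the arms of $W$ contribute at most $32e^2\,Q_{k,r}$, where
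\begin{equation}\label{eq:Q}
Q_{k,r}=r\mu_ke^{-\Lambda_k(2r)}\sum_{i:\ p_i>p_k+2r}\frac{3+2\log(\Delta_{i,k}/r)+\Lambda_i(r)}{\Delta_{i,k}^2}.
\end{equation}

\textbf{Step 4: summing over arms and levels.} By Lemma~\ref{lem:sums}(ii), the bounds \eqref{eq:early} and \eqref{eq:own} add up to at most $4(14+473)H=1948H$.

For $d>0$, the function $r\mapsto r(3+2\log(d/r))$ increases on $(0,d]$. Therefore
\[
\sum_{r\in\DD,\ r<d/2}r\big(3+2\log(d/r)\big)\le d\sum_{j\ge1}2^{-j}(3+2j\log2)\le6d.
\]
So the terms $3+2\log(\Delta_{i,k}/r)$ in \eqref{eq:Q}, summed over $k$, $r$ and $i$, give at most $6H$. For the remaining terms we use $e^{-\Lambda_k(2r)}\le1/(1+\Lambda_k(r))$ and sum over $k$ first. By Lemma~\ref{lem:sums}(iii) and (ii), they give at most
\[
\sum_{i}\sum_{r\in\DD}r\Lambda_i(r)\sum_{k:\ p_k<p_i-2r}\frac{\mu_k}{(1+\Lambda_k(r))\Delta_{i,k}^2}\le\sum_i\sum_{r\in\DD}\frac{\Lambda_i(r)}{r}\le2H.
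\]
Thus $\sum_{k,r}Q_{k,r}\le8H$, and $\Reg_3\le(1948+256e^2)H\le3840H$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:twopoint}]
We sum a testing inequality over the slots, as in \cite{bpr}, and separate free samples from costly ones, as in \cite{degenne}. Let $z=\E_aZ_i(r)+\E_bZ_i(r)$. We may assume that $z<\infty$ and $L>0$. Let $\kappa$ be the divergence $\mathrm{KL}(\mathrm{Ber}(b)\,\|\,\mathrm{Ber}(a))$. Then
\[
\kappa\le\frac{(b-a)^2}{a(1-a)}\le\frac{16}{3}(b-a)^2.
\]

Consider a slot with $i\in A_t$. Call it \emph{free} if $\min_{k\in A_t\setminus\{i\}}p_k>b'$, and \emph{decisive} if this minimum lies in $[a',b']$. These are the same events in both instances. If $\beta>0$ is the probability that a slot is free, then, as in Lemma~\ref{lem:slot}(iii), it is decisive with probability $\beta(e^L-1)$. When $p_i=b$, every display of $i$ outside the free slots has $D_t\ge r$. Hence
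\[
\E_bS_i(t)\le z+\beta(t-1).
\]

By the chain rule \cite[Lemma 15.1]{book}, the laws of the history before slot $t$ under $b$ and under $a$ have divergence $\kappa\,\E_bS_i(t)$. The set $A_t$ is independent of that history and has the same law in both instances. The divergence is therefore unchanged if we condition on slot $t$ being decisive and append $(A_t,I_t)$. The Bretagnolle--Huber inequality \cite[Theorem 14.2]{book} states that $P(E)+Q(E^c)\ge\frac12e^{-\mathrm{KL}(P\|Q)}$ for any laws $P,Q$ and any event $E$. It gives
\[
\Prob_b(I_t=i\mid t\text{ decisive})+\Prob_a(I_t\ne i\mid t\text{ decisive})\ge\tfrac12e^{-\kappa z-\kappa\beta(t-1)}.
\]

In a decisive slot, $I_t=i$ implies $D_t\ge r$ under $b$, and $I_t\ne i$ implies $J_t=i$ and $D_t\ge r$ under $a$. Both outcomes are counted by $Z_i(r)$. Summing over $t$,
\[
z\ge\frac{\beta(e^L-1)e^{-\kappa z}}{2(1-e^{-\kappa\beta})}\ge\frac{(e^L-1)e^{-\kappa z}}{2\kappa}.
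\]
Since $v\le\sinh v$ for $v\ge0$, we get $e^L-1\le2\kappa z\,e^{\kappa z}\le e^{2\kappa z}-1$. Thus $z\ge L/(2\kappa)$, which proves the lemma.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:blocks}]
(i) Write $\omega_B=m_B^2/|B|$. A block with $m_B=m$ consists of $m$ consecutive gaps of $q$, preceded by a multiple of $m$ gaps. For $k<i$, let $m$ be the largest power of $5$ with $2m-1\le i-k$. Then $[q_k,q_i]$ contains a block $B$ with $m_B=m$, and we assign the pair $(k,i)$ to one such block. We have $1/(q_i-q_k)\le1/|B|$. Since $i-k\le10m-2$, each endpoint has at most $9m$ possible positions once $B$ is given. Hence $\Gamma(q)\le81\sum_B\omega_B$.

Blocks with $m_B=1$ are regular. If $B$ is irregular, then one of its parts is a block $B'$ with $m_{B'}=m_B/5$ and $|B'|<|B|/50$, so $\omega_{B'}>2\omega_B$. A block is a part of at most one other block. The irregular blocks therefore carry at most half of $\sum_B\omega_B$, and (i) follows.

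(ii) The blocks containing $y$ are nested, and a smaller one lies inside a single part of a larger one. Every part of a regular block $B$ has length at most $\frac{49}{50}|B|$, since it is disjoint from the second part or from the fourth. Along the regular blocks containing $y$, the values $r_B$ thus decrease by a factor of at most $49/50$ at each step. Those not exceeding $D$ sum to at most $50D$.

(iii) If $l-j\le8$, bound $1/(x_l-x_j)$ by $1/(x_{j+1}-x_j)$. This is five times the reciprocal of a gap of $q$, and each gap is used at most $40$ times. These pairs contribute at most $200\,\Gamma(q)$. If $l-j\ge9$, round $j$ up and $l$ down to multiples of $5$. This gives two distinct points of $q$ that are no farther apart than $x_j$ and $x_l$. Each pair of points of $q$ arises at most $25$ times, so these pairs contribute at most $25\,\Gamma(q)$.
\end{proof}

\end{document}
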